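# The Curse of Multi-Agency Persists in Stationary Robust Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field models are meant to remove the number $N$ of agents from the cost of solving a game. For discounted games with a known Lipschitz model they succeed: a stationary approximate equilibrium can be found at a cost independent of $N$. We show that an arbitrarily small amount of distributional uncertainty destroys this property. Computing an $\varepsilon$-Nash equilibrium of an $N$-player robust game in stationary mean-field policies is PPAD-hard as a function of $N$ alone. This holds with 20 local states and two actions, with constant accuracy, discount factor and Lipschitz modulus, and even if the algorithm chooses the initial distribution. Under the exponential time hypothesis for PPAD, a constant number of local states rules out time $2^{O(N)}$. Unconditionally, $N^{\Omega(|\mathcal S|)}$ model queries are necessary, and there is a fixed game whose equilibria need $N^{\Omega(|\mathcal S|)}$ bits for all large $N$. These bounds match brute-force tabulation up to the constant in the exponent. Without uncertainty, the same lower bounds hold for Markov perfect equilibria. For polyhedral uncertainty sets the problem is PPAD-complete, while time-dependent equilibria can be computed in polynomial time.

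## 1 Introduction

Policies in multi-agent reinforcement learning (MARL) are usually trained on a simulator and then run on a system that differs from it. Distributionally robust Markov games (Kardeş et al., 2011; Zhang et al., 2020) guard against this mismatch: each agent evaluates its policy under the worst transition model in an uncertainty set. Their joint state and action spaces grow exponentially with the number $N$ of agents. This is the *curse of multi-agency*.

Mean-field games (MFGs) are the standard remedy (Huang et al., 2006; Lasry and Lions, 2007). When agents are alike and interact only through their empirical distribution, one solves a limit problem in which $N$ does not appear. Its solution is an approximate equilibrium for every large $N$.

Wang (2026a) asked whether this remedy also works for *stationary, infinite-horizon, robust* games. That paper proves that a stationary robust mean-field equilibrium exists. It also shows that this equilibrium approximately solves the $N$-player game if the worst-case $N$-player dynamics converge to their mean-field counterpart, and it gives an example in which both the hypothesis and the conclusion fail. The example rules out one candidate solution. It leaves the underlying question open:

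*Can any method find stationary approximate equilibria of large robust games at a cost independent of $N$, or at least polynomial in $N$?*

We give a negative answer for all stationary policies that depend on an agent's own state and the empirical distribution. Our contributions are the following.

**Hardness in the number of agents.** For every positive uncertainty radius the problem is PPAD-hard, although all parameters other than $N$ are constants (Theorem 1). This covers KL, $\chi^2$ and interval uncertainty with state-dependent radii. Under the exponential time hypothesis for PPAD, even time $2^{O(N)}$ is insufficient (Corollary 1). To our knowledge, these are the first super-polynomial lower bounds in $N$ for Lipschitz mean-field games of fixed size and accuracy.

**Unconditional lower bounds.** Every algorithm needs $N^{\Omega(|\mathcal S|)}$ queries to the model, and every way of representing policies needs $N^{\Omega(|\mathcal S|)}$ bits (Theorem 2). Up to the constant in the exponent, Lipschitz continuity saves nothing over listing all empirical distributions.

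**The source of the hardness.** Robustness and stationarity are both needed. Without uncertainty the cost is independent of $N$, and with time-dependent policies it is polynomial (Section 6). Uncertainty makes an ordinary Nash equilibrium as demanding as a Markov perfect one. We show that Markov perfect equilibria are already hard in classical mean-field models (Theorem 3).

## 2 Related Work

**Mean-field games.** Finite-player guarantees for discounted MFGs are given by Saldi et al. (2018) and Yardim et al. (2024). The latter also prove PPAD-completeness when the number of local states grows, and show that expanding dynamics can amplify sampling noise and slow the convergence in $N$. At fixed size and accuracy, their problem still has a cost independent of $N$. Markov perfect equilibria of large symmetric games are studied by Adlakha et al. (2015) and Höfer et al. (2025). They are commonly called intractable because there are $N^{\Theta(|\mathcal S|)}$ empirical distributions, but for fixed $\mathcal S$ this number is polynomial.

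**Robust Markov games and robust MFGs.** Robust dynamic programming is due to Iyengar (2005) and Nilim and El Ghaoui (2005). For finite-horizon robust Markov games, the sample bounds of Shi et al. (2024) scale with the joint action space. Wang (2026b) removes this dependence for coarse correlated equilibria. In the mean-field setting, the approximation theorems of Langner et al. (2024) and Wang (2026a) assume convergence of the worst-case dynamics. That of Liang et al. (2026) starts from a continuous equilibrium of the limit game. Our lower bounds do not refer to any particular limit model.

**Complexity of equilibria.** Static anonymous games with a fixed number of actions admit a polynomial-time approximation scheme (Daskalakis and Papadimitriou, 2015), although they are hard at exponentially small error (Chen et al., 2015). Stationary equilibria of general Markov games are PPAD-hard when the state space is part of the input (Daskalakis et al., 2023; Jin et al., 2023). For non-perfect equilibria at constant error, Daskalakis et al. (2023) and Farina et al. (2026) use the PCP-for-PPAD hypothesis, which we do not need.

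**Ideas we borrow.** Treating states as gates comes from the Markov game reductions just cited. We reduce from the Pure-Circuit problem of Deligkas et al. (2022), using threshold gates like those of Papadimitriou and Peng (2021). Levy (2013) places chains of best responses on a shift map to show that stationary equilibria can fail to exist on a continuum of states. Storing a tape in the digits of a real number goes back to Moore (1990). Lemma 2 is a binomial approximation in the spirit of Ehm (1991), and our payoffs implement the regret function of Nikaidô and Isoda (1955).

## 3 Preliminaries

A game has finite sets $\mathcal S,\mathcal A$ of local states and actions, a discount factor $\gamma\in(0,1)$, a reward $r(s,a,s',\mu)\in[-2,2]$, a nominal kernel $p_0(\cdot|s,a,\mu)$, and radii $\varrho(s)\in[0,1)$. It is *$L$-Lipschitz* if $r$ and $p_0$ are $L$-Lipschitz in $\mu\in\Delta(\mathcal S)$ for the $\ell_1$ norm. The uncertainty sets are
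$$\mathfrak P(s,a,\mu)=B\big(p_0(\cdot|s,a,\mu),\varrho(s)\big).$$
Throughout, the family of balls $B$ is fixed and satisfies the following assumption.

**Assumption 1.** Each $B(p,\varrho)$ is a compact subset of $\Delta(\mathcal S)$, and:

1. $B(p,0)=\{p\}$, and every member of $B(p,\varrho)$ is supported on $\operatorname{supp}p$;
2. $B(p,\varrho)$ contains every distribution $q$ with $|q-p|\le\varrho p$ coordinatewise;
3. if $p$ is uniform on two points, then $B(p,\varrho)$ contains nothing else.

**Remark 1.** The interval sets described in (2) satisfy the assumption. So do the divergence balls
$$\Big\{q\ll p:\ \sum_s p(s)f\big(q(s)/p(s)\big)\le\tfrac12f(1+\varrho)+\tfrac12f(1-\varrho)\Big\}$$
for $f(t)=t\log t$ (KL), $(t-1)^2$ ($\chi^2$) and $|t-1|$ (support-preserving $\ell_1$). Indeed, (2) holds because $f$ lies below its chord on $[1-\varrho,1+\varrho]$, and (3) holds because $f(1+t)+f(1-t)$ increases strictly on $[0,1]$. We call the interval and $\ell_1$ families *polyhedral*.

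We use the $N$-player robust game of Wang (2026a). At time $t$, player $j$ is in state $s^j_t$, and $\mu_t$ is the empirical distribution. The players choose actions. Nature then sees the history and the actions, and picks a law in $\mathfrak P(s_t^j,a_t^j,\mu_t)$ for each $j$. The next states are drawn independently from these laws. For a profile $\pi$ and an initial law $\mathbf m$ on $\mathcal S^N$, the normalized robust payoff is
$$J_i(\pi;\mathbf m)=\inf_{\text{nature}}(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t r(s^i_t,a^i_t,s^i_{t+1},\mu_t).$$

**Definition 1.** A profile is *stationary mean-field* if each player $i$ draws its action from a law $\pi^i(\cdot|s^i_t,\mu_t)$. A profile is an *$\varepsilon$-Nash equilibrium from $\mathbf m$* if no player $i$ can raise $J_i(\cdot\,;\mathbf m)$ by more than $\varepsilon$ by changing its policy. It is *$\varepsilon$-perfect* if this holds from every joint state.

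The policies $\pi^i$ may differ between players, depend on $N$, and be discontinuous in $\mu$.

**Remark 2.** This class contains the local policies $\pi(\cdot|s)$ of Wang (2026a) and the population-dependent policies of Liang et al. (2026). As is usual in robust Markov games, a deviating player may observe the population. Wang (2026a) considers only local deviations, which gives a weaker equilibrium notion. Our lower bounds use only deviations that are deterministic functions of $\mu_t$.

In computational statements, the input is $N$ in unary together with rational tables of $r$ and $p_0$ at the at most $(N+1)^{|\mathcal S|}$ empirical distributions. The output is a rational table of the policies. A *query* at $\mu$ returns $r$ and $p_0$ at $\mu$ exactly, for all states and actions. One query therefore suffices to simulate a nominal transition of all $N$ players.

## 4 Hardness of Stationary Robust Equilibria

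### 4.1 Computational lower bound

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Fix an integer $d\ge1$ and a rational $\rho\in(0,1)$. Put $\varepsilon=c_0\rho^3$, and fix a rational $\gamma\in[1-\varepsilon,1)$. For some $L=L(d,\rho)$, the following problem is PPAD-hard.*

*Given $N$ and an $L$-Lipschitz game with $10(d+1)$ states, two actions and radii in $\{0,\rho\}$, find a stationary mean-field profile that is an $\varepsilon$-Nash equilibrium from some initial law.*

The exponential time hypothesis for PPAD (Babichenko et al., 2016) implies that, for some $\delta>0$, Pure-Circuit instances with $n$ nodes cannot be solved in time $2^{O(n^\delta)}$.

**Corollary 1.** *For such a $\delta$, the problem of Theorem 1 cannot be solved in time $2^{O(N^{\delta d/14})}$. In particular, for $d\ge14/\delta$ it cannot be solved in time polynomial in $|\mathcal S|^N|\mathcal A|^N$.*

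### 4.2 Unconditional lower bounds

A *description scheme* is any family, indexed by $N$, of partial maps from binary strings to stationary mean-field profiles. Examples are programs, circuits and neural networks with finite-precision weights.

**Theorem 2.** *In the class of games of Theorem 1, the following hold.*

*(a) For large $N$, every randomized algorithm that solves the problem with probability at least $1/2$ makes at least $N^{d/14}$ queries in the worst case.*

*(b) For every description scheme there is a single game, independent of $N$, such that for all large $N$ no solution has a description shorter than $N^{d/14}$ bits.*

**Remark 3.** The proofs use only the marginal law of each player's action given the history. Both theorems therefore extend to coarse correlated equilibria whose marginals have the form $\pi^i(\cdot|s^i,\mu)$.

### 4.3 Overview of the construction

**The population is a memory.** The empirical distribution stores a point of $[0,1]^d$ to precision $N^{-1/2}$, and hence a word of $\Theta(d\log N)$ bits. A Lipschitz kernel can shift this word, append an arbitrary function of it, and erase the sampling noise. The population can thus walk along the wires of a circuit with $N^{\Theta(d)}$ gates.

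**Actions are gates.** At each word the players vote 0 or 1. A vote is a bet on the average vote at the next word, so best responses implement a threshold gate. Each player must remember its bet. The empirical distribution must forget it, since otherwise the players could use the distribution as a clock. We achieve both by storing bets as small biases that sum to zero.

**Nature checks every gate.** A Nash condition at one initial law would normally constrain very few gates. Here, by tilting one fair coin per player, nature can send the population to any word and take the other side of a player's bet. A player who always votes correctly earns about zero. If some gate is violated, nature returns to it repeatedly, and some player loses a constant amount.

The proofs are in Appendices A–C.

## 5 Perfect Equilibria and Uniform Radii

If the equilibrium condition is imposed at every joint state, nature is not needed.

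**Theorem 3.** *For every rational $\gamma\in(0,1)$ there is $\varepsilon>0$ such that, for every $d\ge1$ and some $L=L(d,\gamma)$, the conclusions of Theorem 1, Corollary 1 and Theorem 2 hold for $\varepsilon$-perfect stationary mean-field profiles in $L$-Lipschitz games with $10(d+1)$ states, two actions and no uncertainty.*

In Theorem 1, some local states have radius zero. This can be avoided at the price of a logarithmic effective horizon.

**Theorem 4.** *Fix $d,\rho,\varepsilon$ as in Theorem 1, and let $1-\gamma=\varepsilon^2/\lceil\log_2N\rceil$. Consider $L(d,\rho)$-Lipschitz games with $10(d+1)+1$ states and two actions, in which every uncertainty set is a $\chi^2$ ball with $\varrho=\rho$. Finding a stationary mean-field $\varepsilon$-Nash equilibrium from a given joint state is PPAD-hard.*

## 6 Algorithmic Solutions and Matching Upper Bounds

**Theorem 5.** *Fix $\mathcal S,\mathcal A,\gamma$ and $\varepsilon>0$.*

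*(a) Every $N$-player robust game has a symmetric, stationary mean-field, $\varepsilon$-perfect profile with a description of $N^{O(|\mathcal S|)}$ bits. It can be determined from $(N+1)^{|\mathcal S|}$ queries.*

*(b) For polyhedral balls, finding such a profile is in PPAD and takes time $2^{N^{O(|\mathcal S|)}}$, up to a factor polynomial in the input length.*

*(c) For polyhedral balls, a time-dependent policy $\pi_t(\cdot|s,\mu)$ that forms an $\varepsilon$-Nash equilibrium from every initial law can be computed in time polynomial in the input length, $1/\varepsilon$ and $1/(1-\gamma)$.*

The problem of Theorem 1 is therefore PPAD-complete for polyhedral balls, and the exponents in Corollary 1 and Theorem 2 have the right order. For comparison, we record the nominal case, which is essentially known (Saldi et al., 2018; Yardim et al., 2024).

**Proposition 1.** *Fix $\mathcal S,\mathcal A,\gamma,L,\varepsilon$. Without uncertainty, a search of constant size finds a local stationary policy and a distribution $\mu$ such that the policy forms an $\varepsilon$-Nash equilibrium from $\mu^{\otimes N}$ for all large $N$.*

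Proposition 1 applies in particular to the nominal models of the games in Theorem 1.

## 7 Conclusion

Mean-field structure and Lipschitz continuity do not make stationary robust games tractable. In the worst case, their query, description and time costs are essentially those of an unstructured game on the set of empirical distributions. Guarantees independent of $N$ must use further structure, a weaker equilibrium notion, or a different policy class. Our lower bounds do not cover policies that use the identities of the other players. The case in which the discount factor is constant and every state has the same positive radius also remains open.

## References

- Adlakha, S., Johari, R., Weintraub, G. Y. (2015). Equilibria of dynamic games with many players: existence, approximation, and market structure. *J. Econ. Theory* 156.
- Babichenko, Y., Papadimitriou, C., Rubinstein, A. (2016). Can almost everybody be almost happy? *ITCS*.
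- Chen, X., Durfee, D., Orfanou, A. (2015). On the complexity of Nash equilibria in anonymous games. *STOC*.
- Daskalakis, C., Golowich, N., Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- Daskalakis, C., Papadimitriou, C. (2015). Approximate Nash equilibria in anonymous games. *J. Econ. Theory* 156.
- Deligkas, A., Fearnley, J., Hollender, A., Melissourgos, T. (2022). Pure-Circuit: strong inapproximability for PPAD. *FOCS*; arXiv:2209.15149.
- Ehm, W. (1991). Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.* 11.
- Etessami, K., Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.* 39.
- Farina, G., Kontogiannis, A., Panageas, I., Pollatos, V. (2026). The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897.
- Höfer, F., Soner, H. M., Yılmaz, A. (2025). Markov perfect equilibria in discrete finite-player and mean-field games. arXiv:2507.04540.
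- Huang, M., Malhamé, R., Caines, P. (2006). Large population stochastic dynamic games. *Commun. Inf. Syst.* 6.
- Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.* 30.
- Jin, Y., Muthukumar, V., Sidford, A. (2023). The complexity of infinite-horizon general-sum stochastic games. *ITCS*.
- Kardeş, E., Ordóñez, F., Hall, R. (2011). Discounted robust stochastic games and an application to queueing control. *Oper. Res.* 59.
- Langner, J., Neufeld, A., Park, K. (2024). Markov-Nash equilibria in mean-field games under model uncertainty. arXiv:2410.11652.
- Lasry, J.-M., Lions, P.-L. (2007). Mean field games. *Jpn. J. Math.* 2.
- Levy, Y. (2013). Discounted stochastic games with no stationary Nash equilibrium: two examples. *Econometrica* 81. Corrigendum with A. McLennan, *Econometrica* 83 (2015).
- Liang, Z., Zhou, Z., Zhuang, Y., Zou, B. (2026). Mean-field games under model uncertainty. arXiv:2601.12226.
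- Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64.
- Nikaidô, H., Isoda, K. (1955). Note on non-cooperative convex games. *Pacific J. Math.* 5.
- Nilim, A., El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.* 53.
- Papadimitriou, C., Peng, B. (2021). Public goods games in directed networks. *EC*.
- Saldi, N., Başar, T., Raginsky, M. (2018). Markov–Nash equilibria in mean-field games with discounted cost. *SIAM J. Control Optim.* 56.
- Shi, L., Mazumdar, E., Chi, Y., Wierman, A. (2024). Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. *ICML*.
- Wang, Y. (2026a). Stationary robust mean-field games under model mismatches. arXiv:2606.22579.
- Wang, Y. (2026b). Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812.
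- Yardim, B., Goldman, A., He, N. (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*; arXiv:2402.05757.
- Zhang, K., Sun, T., Tao, Y., Genc, S., Mallya, S., Başar, T. (2020). Robust multi-agent reinforcement learning with model uncertainty. *NeurIPS*.

## Appendix A. The hard games

Write $[t]=\min(1,\max(0,t))$, and give $I=[0,1]^d$ the sup norm. Let $\mathrm{Rad}(\beta)$ be the law on $\{\pm1\}$ with mean $\beta$. The rational parameter $\kappa\in(0,1/40]$ will be fixed in Proposition 2.

### A.1 Words and addresses

Let $\Gamma=\{0,1\}^d$. Add two *marks* $\mathsf L=(2,0,\dots,0)$ and $\mathsf R=(3,0,\dots,0)$ to form the alphabet $\Sigma$. For $\tau\in\Sigma$ put $F_\tau(x)=(x+2\tau)/10$. For a word $w=w_1\cdots w_m$ put
$$F_w=F_{w_1}\circ\cdots\circ F_{w_m},\qquad h_w=10^{-m},\qquad Z_w=F_w([0.8,0.9]^d).$$
The cube $Z_w$ has radius $h_w/20$; call its center $\xi_w$. The cubes $F_\tau(I)$ are disjoint and lie in $[0,0.7]^d$, so the cubes $Z_w$ are pairwise disjoint.

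With $\zeta=10^{-8}\rho/d$, define the core of $Z_w$ and its two halves:
$$K_w=\{x:\|x-\xi_w\|\le h_w/40\},$$
$$H_w^0=K_w\cap\{x_1\le\xi_{w,1}-\zeta h_w\},\qquad H_w^1=K_w\cap\{x_1\ge\xi_{w,1}+\zeta h_w\}.$$
The *threshold* is $\theta(x)=\frac14+\frac12[10x_1-5]$. On $Z_w$ it has a constant value $\theta(w)$, which is $3/4$ if $w_1=\mathsf R$ and $1/4$ otherwise.

A *program* consists of a set of positive even lengths and, for each word $w$ of such a length, two successors $f_0(w),f_1(w)$. Each successor is obtained by deleting the first symbol of $w$ and appending one symbol.

**Lemma 1.** *For every program there are maps $T,G:I\to I$, with Lipschitz constant at most $420+10/\zeta$, such that for every word $w$ of the program*
$$T=\xi_{f_j(w)}\ \text{on }H_w^j\quad(j=0,1),\qquad G=\xi_w\ \text{on }K_w.$$
*For a given set of lengths, $G$ does not depend on the successors, and $T(x)$ depends only on the successors of the word $w$, if any, with $x\in Z_w$.*

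*Proof.* Let $\Lambda(x)_k=\operatorname{dist}(10x_k,2\mathbb Z)$. This map is 10-Lipschitz, and $\Lambda\circ F_\tau$ is the identity on $I$. Put $T=\Lambda$ outside the cubes $Z_w$ of the program. On such a cube put
$$T=(1-\chi)\Lambda+\chi\big((1-\psi)\xi_{f_0(w)}+\psi\,\xi_{f_1(w)}\big),$$
$$\chi(x)=\Big[2-\frac{40\|x-\xi_w\|}{h_w}\Big],\qquad\psi(x)=\Big[\frac12+\frac{x_1-\xi_{w,1}}{2\zeta h_w}\Big].$$
For $x\in Z_w$, the points $\Lambda(x),\xi_{f_0(w)},\xi_{f_1(w)}$ lie in $F_{w_2\cdots w_m}(I)$, which has diameter $10h_w$. Hence $T-\Lambda$ is $(410+10/\zeta)$-Lipschitz on $Z_w$. It vanishes on the boundary of each of these disjoint cubes, so the same bound holds on $I$.

For $G$, use the same formula with the identity in place of $\Lambda$ and $\xi_w$ in place of both targets. ∎

With $N$ players we use words of length $2\ell$, where $\ell=\ell(N)$ is the integer satisfying
$$10^4d/\rho\le10^{-2\ell}\sqrt N<10^6d/\rho.\tag{1}$$
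Since $\frac14\log_{10}2>\frac1{14}$, we have
$$2^{d\ell(N)}/N^{d/14}\to\infty.\tag{2}$$

### A.2 The game of a program

Let $\mathcal A=\{0,1\}$ and $\mathcal S=\mathcal D\sqcup\mathcal E$, where
$$\mathcal D=\{0,\dots,d\}\times\{\pm1\},\qquad\mathcal E=\mathcal D\times\{0,1\}\times\{\pm1\}.$$
Thus $|\mathcal S|=10(d+1)$. A state $(k,z)\in\mathcal D$ has a *label* $k$ and a *position* $z$. A state $(k,z,v,e)\in\mathcal E$ also records a *vote* $v$ and a *coin* $e$. Its *counter-vote* is $c=\frac12+\frac e{2\rho}$. On $\mathcal D$ set $v=c=0$.

For $\mu\in\Delta(\mathcal S)$, let $\mu(k)$ be the mass of label $k$, let $\bar v,\bar c$ be the means of $v,c$, and let $\phi=\mu(\mathcal D)$. Define
$$\alpha=\Big[\frac12+\frac{10(\phi-1/2)}\rho\Big],\qquad g=\Big[2-\frac{|\bar v-\bar c|}\kappa\Big],\qquad\lambda=\big[20|\bar v-\bar c|-1\big].$$
The *address* $x(\mu)$, the *proposal* $\hat x(\mu)$ and the *target* $x^+(\mu)$ are the points of $I$ given by
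$$x_k=[4d\mu(k)-1],\qquad\hat x_k=\Big[8d\sum_{s:\,k(s)=k}\mu(s)c(s)\Big],\qquad x^+=(1-\lambda)T(x)+\lambda G(\hat x).$$
The *stake* of a player in state $s$ is
$$\beta(s,\mu)=\kappa\rho\,g\,\big(v(s)-c(s)-\bar v+\bar c\big).\tag{3}$$
Since $|v-c|\le1/\rho$ and $2\kappa\le1/20$,
$$|\beta|\le2\kappa,\qquad\sum_s\mu(s)\beta(s,\mu)=0,\qquad g>0\ \Rightarrow\ x^+=T(x).\tag{4}$$

For $x\in I$, let $\nu_x$ be the law on labels with $\nu_x(k)=(1+x_k)/(4d)$ for $k\ge1$. Then $\nu_x(0)\ge1/2$. For a state $s$ with label $k$ and position $z$, set
$$p_0(\cdot|s,a,\mu)=\alpha\,\mathrm{Unif}\{(k,z,a,1),(k,z,a,-1)\}+(1-\alpha)\,\nu_{x^+}\otimes\mathrm{Rad}(\beta(s,\mu)),$$
$$r(s,a,s',\mu)=[1-3\phi]\,\big(\gamma^2\beta(s,\mu)\theta(x)-z\bar v\big).$$
The radius is $\rho$ on $\mathcal D$ and $0$ on $\mathcal E$. By Lemma 1, the game is Lipschitz with a constant that depends only on $d,\rho,\kappa$.

Call $t$ a *voting time* if all players are in $\mathcal D$, and a *settlement time* if all are in $\mathcal E$. Assumption 1 gives three facts.

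- **(F1)** If $0<\alpha<1$, then $|\phi-\frac12|<\rho/20$ and the reward is zero. Otherwise the next time is a voting or settlement time, and these alternate from then on.
- **(F2)** At a voting time the reward is zero. Labels and positions are preserved, and actions become votes. The coins are independent, and nature's choice amounts to choosing each $\mathbb Ec^j$ freely in $[0,1]$.
- **(F3)** At a settlement time nature has no choice. The next states are independent, with laws $\nu_{x^+}\otimes\mathrm{Rad}(\beta^j)$, where $\beta^j$ is the stake of player $j$.

## Appendix B. Equilibria satisfy all gate constraints

In this appendix, constants in $O(\cdot)$ are absolute. Terms $o(1)$ tend to zero as $N\to\infty$, at a rate that depends only on $d,\rho,\kappa$. We take $N$ large enough that they are at most $\kappa^2$.

Fix a stationary mean-field profile $\pi$. Let $P_x$ be the law of $N$ independent states with law $\nu_x\otimes\mathrm{Rad}(0)$. Define the average vote, the advantage of voting 1, and the correct vote by
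$$y(x)=\mathbb E_{P_x}\frac1N\sum_j\pi^j(1|s^j,\mu),\qquad b(x)=\theta(x)-y(T(x)),\qquad a^*(x)=\mathbf 1\{b(x)>0\}.$$
Write $y(w)=y(\xi_w)$. The function $y$ depends on the profile but not on the program. The regret of player $i$ at a word $w$ is
$$\mathrm{Reg}_i(w)=\mathbb E_{P_{\xi_w}}\Big[\pi^i\big(1-a^*(x(\mu))\,\big|\,s^i,\mu\big)\,|b(x(\mu))|\Big].$$

### B.1 The population forgets the stakes

**Lemma 2.** *Let the states $s^n\sim\nu_x\otimes\mathrm{Rad}(\beta^n)$ be independent, with $|\beta^n|\le2\kappa$ and $\sum_n\beta^n=0$. For $i\ne j$ and every function $f$ with values in $[0,1]$:*

*(a) $|\mathbb Ef(s^j,\mu)-\mathbb E_{P_x}f(s^j,\mu)|\le2\sqrt\kappa$;*

*(b) $|\mathbb E[z^if(s^j,\mu)]-\beta^i\,\mathbb Ef(s^j,\mu)|\le N^{-1/2}$.*

*Proof.* Let $M$ count the players $n\ne j$ with $z^n=1$. The labels are i.i.d. and independent of the positions. So the conditional mean of $f(s^j,\mu)$ given all positions is a function $\Psi(z^j,M)\in[0,1]$ that does not depend on the $\beta^n$.

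We use two standard facts. First, the total variation distance between $\mathrm{Bin}(n,\frac12)$ and its shift by one equals its largest atom, which is at most $(n+1)^{-1/2}$. Second, $\mathbb E(W+1)^{-1}\le1/((n+1)p)$ for $W\sim\mathrm{Bin}(n,p)$.

Couple the positions with i.i.d. fair signs $\tilde z^n$ as follows. Independently, each player is *free* with probability $1-2\kappa$, and then $z^n=\tilde z^n$. Otherwise $z^n\sim\mathrm{Rad}(\beta^n/(2\kappa))$, independently of $\tilde z^n$. Thus $\mathbb P(z^n\ne\tilde z^n)=\kappa$.

(a) Define $\tilde M$ from the $\tilde z^n$, and let $W$ count the free players other than $j$. The difference $M-\tilde M$ has mean $-\beta^j/2$ and variance at most $\kappa(N-1)$, so its second moment is at most $\kappa N$. Condition on the free set and on all signs outside it. Then $M$ and $\tilde M$ are shifts of $\mathrm{Bin}(W,\frac12)$. By Cauchy–Schwarz,
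$$d_{\rm TV}(M,\tilde M)\le\mathbb E\frac{|M-\tilde M|}{\sqrt{W+1}}\le\Big(\frac{\kappa N}{N(1-2\kappa)}\Big)^{1/2}\le\sqrt{2\kappa}.$$
Player $j$'s signs are independent of these counts, so the error in (a) is at most $\kappa+\sqrt{2\kappa}\le2\sqrt\kappa$.

(b) The left side equals
$$2\,\mathbb P(z^i=1)\,\mathbb P(z^i=-1)\,\big|\mathbb E[\Psi\mid z^i=1]-\mathbb E[\Psi\mid z^i=-1]\big|.$$
Changing $z^i$ shifts $M$ by one. Conditioning as before, with $W'$ free players outside $\{i,j\}$, bounds this expression by
$$\tfrac12\mathbb E(W'+1)^{-1/2}\le\tfrac12\big((N-1)(1-2\kappa)\big)^{-1/2}\le N^{-1/2}.\qquad∎$$

Fix a player $i$, and write $x_t=x(\mu_t)$ and $\beta^i_t=\beta(s^i_t,\mu_t)$. For a settlement time $t$ put
$$X_t=\beta^i_t\,\theta(x_t)-z^i_{t+2}\,\bar v_{t+2}.$$
If $t_1$ is a voting time, regrouping the rewards $r_t$ of player $i$ gives
$$\sum_{t\ge t_1}\gamma^tr_t=-\gamma^{t_1+1}z^i_{t_1+1}\bar v_{t_1+1}+\sum_{t=t_1+1,\,t_1+3,\dots}\gamma^{t+2}X_t.\tag{5}$$

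**Lemma 3.** *Let the players other than $i$ follow $\pi$. Whatever player $i$ and nature do, at each settlement time $t$,*
$$\mathbb E[X_t\mid\text{history up to }t]=\beta^i_t\,b(x_t)+O(\kappa^{3/2}).$$

*Proof.* By (F2), $z^i_{t+2}\bar v_{t+2}=z^i_{t+1}\frac1N\sum_ja^j_{t+1}$. The term $j=i$ contributes at most $1/N$. By (F3) and (4), Lemma 2 applies at time $t+1$ with $f=\pi^j(1|\cdot)$ for each $j\ne i$. The conditional mean of the product is therefore
$$\beta^i_t\,y(x^+(\mu_t))+O(\kappa\sqrt\kappa)+o(1).$$
If $\beta^i_t\ne0$, then $x^+(\mu_t)=T(x_t)$ by (4). ∎

### B.2 A safe deviation and an attack

Let $\hat\pi$ be the policy that always plays $a^*(x(\mu))$. In the next two lemmas, assume $1-\gamma\le\kappa^{3/2}$.

**Lemma 4.** *For every initial law, $J_i(\hat\pi,\pi^{-i};\mathbf m)\ge-O(\kappa^{3/2})$.*

*Proof.* Fix any strategy of nature. Let $t_1\le\infty$ be the first voting time. By (F1), at most two rewards before $t_1$ are nonzero. They and the first term of (5) contribute $O(1-\gamma)$ to the normalized payoff.

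Let $t-1$ be a voting time with address $x$, so that $x_t=x$. Condition on the history, the actions and nature's choice at time $t-1$. Since $g|\bar v-\bar c|\le2\kappa$, equation (3) gives
$$\beta^i_t\,b(x)\ge\kappa\rho\,g\,(a^*(x)-c^i)\,b(x)-2\kappa^2.$$
Replacing player $i$'s coin by $+1$ changes $g$ by at most $1/(\kappa\rho N)$, and yields a nonnegative variable independent of $c^i$. Moreover $(a^*(x)-\mathbb Ec^i)\,b(x)\ge0$, because $\mathbb Ec^i\in[0,1]$. Hence
$$\mathbb E[\beta^i_t\,b(x)]\ge-2\kappa^2-o(1).$$
Lemma 3 and (5) finish the proof. ∎

**Lemma 5.** *Suppose the program contains the length $2\ell(N)$. For every word $w$ of that length and every initial law,*
$$J_i(\pi;\mathbf m)\le-\tfrac16\kappa\rho\,\mathrm{Reg}_i(w)+O(\kappa^{3/2}).$$

*Proof.* We describe a strategy of nature. It uses $p_0$ wherever nothing else is specified.

*Step 1: synchronize.* Suppose $\frac12\le\alpha<1$ at time 0. For each player in $\mathcal D$, nature multiplies $p_0$ by $1-\rho$ on $\mathcal D$ and by $1+\rho(1-\alpha)/\alpha$ on $\mathcal E$. Assumption 1(2) allows this. Since $\phi_0\ge0.45$,
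$$\mathbb E\phi_1=(1-\alpha)(1-\rho\phi_0)\le\tfrac12-\tfrac\rho5.$$
If $0<\alpha<\frac12$, nature tilts the same players in the opposite direction.

In all cases, Chebyshev's inequality and (F1) give $\alpha\in\{0,1\}$ at time 1 with probability $1-o(1)$. The complementary event contributes $o(1)$ to the payoff. Outside it, there is a voting time $t_1\in\{2,3\}$. Nature performs the next two steps for $t=t_1,t_1+4,\dots$.

*Step 2: jump to $w$.* Given the past, the labels at time $t$ are i.i.d. with some law $\nu_x$. So with probability $1-o(1)$ we have $\mu_t(0)\ge2/5$ and $\mu_t(k)\ge1/(8d)$ for all $k\ge1$. On this event, nature gives each player with label $k\ge1$ the mean counter-vote
$$\frac{\xi_{w,k}}{8d\,\mu_t(k)}\in[0,1].$$
It gives all players with label 0 the mean 0, or all of them the mean 1. These two options change $\mathbb E\bar c$ by at least $2/5$, so nature can choose one with $|\bar v-\mathbb E\bar c|\ge1/5$.

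Each counter-vote has variance at most $1/(4\rho^2)$. Hence, at time $t+1$, we have $g=0$ and $\lambda=1$ with probability $1-o(1)$. By Lemma 3, $\mathbb EX_{t+1}\le O(\kappa^{3/2})$.

Before clipping, $\hat x$ has mean $\xi_w$, and its coordinate variances sum to at most $16d^2/(\rho^2N)$. By Chebyshev's inequality and (1), it lies in $K_w$ with probability at least $0.999$. Thus, with probability at least $0.9$, all stakes at time $t+1$ vanish and the target is $\xi_w$. Given this event, the joint state at time $t+2$ has law exactly $P_{\xi_w}$.

*Step 3: bet against player $i$.* At time $t+2$, with address $x$, nature sets $\mathbb Ec^j=a^j$ for $j\ne i$ and $\mathbb Ec^i=a^*(x)$. Then $\mathbb E|\bar v-\bar c|=o(1)$ at time $t+3$, so $g=1$ with probability $1-o(1)$. Given the states and actions at time $t+2$,
$$\mathbb E[\beta^i_{t+3}\,b(x)]=\kappa\rho\,(a^i-a^*(x))\,b(x)+o(1)=-\kappa\rho\,\mathbf 1\{a^i\ne a^*(x)\}\,|b(x)|+o(1).$$
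The main term is never positive, even when the jump fails. By Step 2 and Lemma 3,
$$\mathbb EX_{t+3}\le-0.9\,\kappa\rho\,\mathrm{Reg}_i(w)+O(\kappa^{3/2}).$$

In (5), the terms $X_{t+3}$ have total normalized weight at least $(1-\gamma)\gamma^8/(1-\gamma^4)\ge1/5$. The rewards before $t_1$ and the first term of (5) contribute $O(1-\gamma)$. Since $0.9/5>1/6$, the claim follows. ∎

### B.3 Gate inequalities

For a word $w$ of the program, let
$$n_1(w)=\#\{j:y(f_j(w))<\theta(w)-0.1\},\qquad n_0(w)=\#\{j:y(f_j(w))>\theta(w)+0.1\}.$$

**Lemma 6.** *If $|w|=2\ell(N)$ and $\mathrm{Reg}_i(w)\le1/200$ for all $i$, then*
$$\tfrac12n_1(w)-0.1\ \le\ y(w)\ \le\ 1-\tfrac12n_0(w)+0.1.\tag{6}$$

*Proof.* Under $P_{\xi_w}$, the variable $4d\mu(k)-1$ is a rescaled binomial with mean $\xi_{w,k}$ and variance between $2d/N$ and $8d/N$. By Chebyshev's inequality and (1), the address lies in $K_w$ with probability at least $0.999$. Also by (1), $\zeta h_w$ is at most $0.01$ standard deviations. By the Berry–Esseen theorem, each half $H^j_w$ therefore has probability at least $0.475$ for large $N$.

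On $H_w^j$ we have $b=\theta(w)-y(f_j(w))$. For each player, the event that $|b|>0.1$ and its vote is incorrect has probability at most $0.05$. Hence
$$y(w)\ge0.475\,n_1(w)-0.05,\qquad1-y(w)\ge0.475\,n_0(w)-0.05,$$
which implies (6). ∎

**Proposition 2.** *There is an absolute rational $c_1>0$ with the following property. Let $\kappa=(c_1\rho)^2$, $\varepsilon=\kappa^{3/2}$ and $\gamma\ge1-\varepsilon$. Let $N$ be large, and let the program contain the length $2\ell(N)$. If $\pi$ is an $\varepsilon$-Nash equilibrium from some initial law, then (6) holds for every word of that length.*

*Proof.* Lemmas 4 and 5 give $\frac16\kappa\rho\,\mathrm{Reg}_i(w)\le\varepsilon+O(\kappa^{3/2})$. Thus $\mathrm{Reg}_i(w)=O(\sqrt\kappa/\rho)=O(c_1)$. Choose $c_1$ so that this is at most $1/200$ and $\kappa\le1/40$, and apply Lemma 6. ∎

We set $c_0=c_1^3$.

## Appendix C. Proofs of the lower bounds

### C.1 Networks

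A *network* is a finite directed graph in which each vertex has one or two outgoing edges, carrying distinct marks from $\{\mathsf L,\mathsf R\}$. Let $y$ assign values in $[0,1]$ to the vertices, and recall that $\theta(\mathsf L)=1/4$ and $\theta(\mathsf R)=3/4$. An edge with mark $\mathsf M$ pointing to $u'$ *reads 0* if $y(u')<\theta(\mathsf M)-0.1$. It *reads 1* if $y(u')>\theta(\mathsf M)+0.1$.

Let $q_0(u)$ and $q_1(u)$ be the fractions of edges out of $u$ that read 0 and 1. We say that $y$ *solves* the network if
$$q_0(u)-0.1\le y(u)\le1-q_1(u)+0.1\qquad\text{for every }u.\tag{7}$$
Call a value *low* if it is at most $0.1$ and *high* if it is at least $0.9$. Every edge reads a low value as 0 and a high value as 1. A vertex with one edge therefore acts as a NOT gate.

**Lemma 7.** *For every network with vertex set contained in $\Gamma^\ell$, one can define successors on words of length $2\ell$ with the following property. If (6) holds for all these words, then $u\mapsto y(uu)$ solves the network.*

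*Proof.* Let $m=2\ell$. For an edge from $u$ to $u'$ with mark $\mathsf M$, let $w^0,\dots,w^{m+1}$ be the consecutive windows of length $m$ in the word $uu\,\mathsf M\,u'u'$. Thus $w^0=uu$, $w^{m+1}=u'u'$, and $w^m$ begins with $\mathsf M$.

For $1\le p\le m$, set $f_0(w^p)=f_1(w^p)=w^{p+1}$. We check that this is consistent across edges. The word $w^p$ contains exactly one mark, whose location determines $p$. If $p\le\ell$, the $\ell$ symbols before the mark spell $u$, and together with the mark they determine the edge. If $p>\ell$, the $\ell$ symbols after the mark spell $u'$. In both cases $w^p$ determines $u'$, and hence $w^{p+1}$.

Let $f_0(uu)$ and $f_1(uu)$ be the words $w^1$ of the edges out of $u$; they coincide if there is one edge. For all remaining words, append the zero symbol.

Suppose an edge reads 0. By (6), $y(w^m)$ is high, $y(w^{m-1})$ is low, and so on. Since $m$ is even, $y(w^1)$ is low. Likewise, if the edge reads 1, then $y(w^1)$ is high. So $n_1(uu)/2\ge q_0(u)$ and $n_0(uu)/2\ge q_1(u)$, and (6) at $uu$ gives (7). ∎

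### C.2 Proof of Theorem 1 and Corollary 1

An instance of Pure-Circuit has $n$ nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to the following constraints.

- A NOR gate has two inputs and one output. If both inputs are 0, the output is 1. If either input is 1, the output is 0.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Build a network from the nodes and two new vertices $p,q$ per gate. Decode low values as 0, high values as 1, and all other values as $\bot$. Unspecified marks are arbitrary.

*NOR.* Let $p$ point to the two inputs, let $q$ have one $\mathsf R$-edge to $p$, and let the output point to $q$. If both inputs are low, then $p$ is high, $q$ is low, and the output is high. If one input is high, then $y(p)\le0.6<0.65$. So $q$ is high and the output is low.

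*PURIFY.* Give $p$ one $\mathsf L$-edge and $q$ one $\mathsf R$-edge to the input. Let the two outputs point to $p$ and $q$ respectively. Every value is above $0.35$ or below $0.65$, so at least one of the edges to the input reads a bit. The corresponding output decodes to that bit. If the input is low or high, both edges read it correctly.

Thus every solution of this network, which has at most $3n$ vertices, solves the instance.

Pad the instance so that $n$ is large. Take the least $\ell$ with $2^{d\ell}\ge3n$, and put $N=\lceil(10^{2\ell+4}d/\rho)^2\rceil$. Then $\ell(N)=\ell$, and (2) gives $N^{d/14}=O(n)$ for fixed $d,\rho$. Use the program of Lemma 7 with the single length $2\ell$. The tables of its game are rational and computable in time polynomial in $n$.

Given a profile, each $y(uu)$ is a sum of polynomially many multinomial terms, so it can be computed exactly in polynomial time. By Proposition 2 and Lemma 7, every $\varepsilon$-Nash equilibrium yields a solution of the instance. This proves Theorem 1.

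An algorithm with running time $2^{O(N^{\delta d/14})}$ would solve Pure-Circuit in time $2^{O(n^\delta)}$. This proves Corollary 1. ∎

### C.3 Proof of Theorem 2

Let a vertex $o$ have one $\mathsf L$-edge to itself. Then $y(o)\le0.35$ in every solution, since otherwise the edge would read 1 and $o$ would be low. A vertex $o_1$ with one $\mathsf R$-edge to $o$ is therefore high, and a vertex $o_0$ pointing to $o_1$ is low.

Let each of the other $K=2^{d\ell}-3$ elements of $\Gamma^\ell$ point to $o_0$ or to $o_1$. This stores an arbitrary table of $K$ bits. By Proposition 2 and Lemma 7, the table can be recovered from any $\varepsilon$-Nash equilibrium, by a rule that does not depend on the table.

(a) Use the single length $2\ell(N)$. By Lemma 1, each query has at most $|\Sigma|^2\le2^{4d}$ possible answers. Suppose an algorithm makes at most $q$ queries. By averaging, some value of its random seed succeeds on at least $2^{K-1}$ tables. With that seed it has at most $2^{4dq}$ possible outputs. So $q\ge(K-1)/(4d)$, and (2) applies.

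(b) For fixed $d,\rho$, there are $O(10^{4\ell})$ integers $N$ with $\ell(N)=\ell$. There are fewer than $2^{K/2+1}$ strings of length at most $K/2$. Each pair of such an integer and such a string describes at most one profile, and so determines at most one table. For large $\ell$ there are fewer than $2^K$ pairs, so some table is missed.

Choose a missed table for every large $\ell$, and combine them into one program. By Lemma 1, its game has the same Lipschitz bound. In this game, for all large $N$, no equilibrium has a description of length at most $K/2$. Now apply (2). ∎

### C.4 Proof of Theorem 3

Modify the game of Appendix A as follows. Set all radii to zero and put $\rho=1$ in the formulas. Replace the stake by $\beta=\kappa(v-\bar v)$ and the target by $x^+=T(x)$. Equation (5) and Lemmas 2, 3 and 6 hold with the same proofs.

Let $\pi$ be $\varepsilon$-perfect. Start from $P_{\xi_w}$, and compare $\pi^i$ with the deviation $\hat\pi$. The mean of the first term in (5) changes by at most $1/N$. For odd $t$, Lemma 3 gives
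$$\mathbb EX_t=\kappa\,\mathbb E[v^i_t\,b(x_t)]-\kappa\,\mathbb E[\bar v_t\,b(x_t)]+O(\kappa^{3/2}).$$
The law of the address process $(x_t)$ does not depend on the policies.

The term $\mathbb E[\bar v_t\,b(x_t)]$ changes by $O(\sqrt\kappa)$ under the deviation. For $t=1$ the change is at most $1/N$. For $t\ge3$, condition on the history up to time $t-2$, and apply Lemma 2(a) for each $j\ne i$ to
$$f(s,\mu)=\tfrac12+\tfrac12\pi^j(1|s,\mu)\,b(x(\mu)).$$
Up to an error $O(\sqrt\kappa)$, the conditional mean is then a fixed function of $x_{t-2}$.

Under the deviation, $\mathbb E[v^i_t\,b(x_t)]$ takes its largest possible value, $\mathbb E\max(b(x_t),0)$. At $t=1$ it increases by exactly $\mathrm{Reg}_i(w)$. Therefore
$$\varepsilon\ge(1-\gamma)\gamma^3\kappa\,\mathrm{Reg}_i(w)-O(\kappa^{3/2}).$$
Take $\varepsilon=\kappa^{3/2}$, with $\sqrt\kappa$ a small absolute multiple of $(1-\gamma)\gamma^3$. Then all regrets are at most $1/200$, so (6) holds. Sections C.1–C.3 apply unchanged. ∎

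### C.5 Proof of Theorem 4

Add to the game of Appendix A an absorbing state $\dagger$ with reward zero. It contributes nothing to $\phi,\mu(k),\bar v,\bar c$. With $u=\mu(\dagger)$, use the nominal kernel $\omega p_0+(1-\omega)\delta_\dagger$, where
$$\omega=[1-10u]\ \text{ on }\mathcal D,\qquad\omega=\frac{[1-10u]}{1+\rho^2}\ \text{ on }\mathcal E.$$
Every state has the ball $\chi^2\le\rho^2$. Start from any joint state with $u=0$.

While $u=0$, the balls on $\mathcal D$ are those of the original game, and the balls on $\mathcal E$ contain $p_0$. So the attack of Lemma 5 is still available, and it remains to prove Lemma 4.

Let $u<1/10$, and let $(1-q)\tilde p+q\delta_\dagger$ be admissible at a state of $\mathcal E$, with $\tilde p(\dagger)=0$ and $q<1$. Expanding the $\chi^2$ constraint and dropping the term of $\dagger$ gives
$$(1-q)^2\big(1+\chi^2(\tilde p\,\|\,p_0)\big)\le1-10u.\tag{8}$$
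Let $\tau$ be the first time with $u>0$.

*After time $\tau$.* If $u\ge1/10$, all players are absorbed at the next step. Suppose $0<u<1/10$. By (8), each player in $\mathcal E$ is absorbed with probability at least $5u$. There are two cases.

- If $\mu(\mathcal E)\ge1/3$, the number of new absorptions dominates a binomial with mean at least $uN$. A binomial is at least the integer part of its mean with probability at least $1/2$. So $u$ at least doubles with probability at least $1/2$.
- If $\mu(\mathcal E)<1/3$, then $\phi>0.55$. So $\alpha=1$, and all survivors are in $\mathcal E$ at the next step.

Hence all players are absorbed within $O(\log N)$ expected steps after $\tau$. The rewards from time $\tau$ on contribute $O((1-\gamma)\log N)$ to the payoff.

*Before time $\tau$.* Nobody is absorbed from a voting time. At a settlement time $t<\tau$, let $Q_t$ be the conditional probability that $\tau=t+1$. The quantity $1+\chi^2$ is multiplicative over product laws. So by (8), conditionally on no absorption, the law of the next joint state has $\chi^2$ divergence at most $(1-Q_t)^{-2}-1$ from the law in (F3). The unconditional law is therefore within total variation
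$$Q_t+\tfrac12\sqrt{1-(1-Q_t)^2}\le2\sqrt{Q_t}$$
of the law in (F3).

Up to $O(1)$ boundary terms, the rewards before $\tau$ are given by (5) with $X_t\mathbf 1\{\tau>t+1\}$ in place of $X_t$. For this variable, Lemma 3 holds with the additional error
$$O(\sqrt{Q_t})=O\big(\kappa^{3/2}+\kappa^{-3/2}Q_t\big).$$
Since $\mathbb E\sum_{t<\tau}Q_t\le1$, the proof of Lemma 4 gives
$$J_i(\hat\pi,\pi^{-i};\mathbf m)\ge-O(\kappa^{3/2})-O\big((1-\gamma)(\kappa^{-3/2}+\log N)\big)\ge-O(\kappa^{3/2}).$$
We may take the absolute constant $c_1$ small enough for this estimate as well. Proposition 2 and the reduction of Section C.2 then apply. ∎

## Appendix D. Proofs of the upper bounds

### D.1 Proof of Theorem 5

Here constants may depend on $\mathcal S$ and $\mathcal A$. Let $\mathcal X$ be the set of pairs $(s,\mu)$ with $\mu$ empirical and $\mu(s)>0$. For $\sigma\in\Delta(\mathcal A)^{\mathcal X}$ and $V\in[-2,2]^{\mathcal X}$, define
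$$Q(s,a,\mu)=\mathbb E\Big[\min_{p^1,\dots,p^N}\mathbb E\big[(1-\gamma)r(s,a,s',\mu)+\gamma V(s',\mu')\big]\Big].$$
A tagged player in state $s$ plays $a$. The outer expectation is over the other players' actions under $\sigma$, and the minimum is over nature's choices. By symmetry, $Q$ is well defined. It is $\gamma$-Lipschitz in $V$ and $O(N)$-Lipschitz in $\sigma$.

(a) Consider the continuous self-map
$$\Phi(\sigma,V)=\big(\operatorname{Proj}_{\Delta(\mathcal A)}(\sigma+Q),\ \langle\sigma,Q\rangle\big),$$
applied at each point of $\mathcal X$. It has a fixed point by Brouwer's theorem.

Suppose $\|\Phi(\sigma,V)-(\sigma,V)\|_\infty\le\delta$, and let $\sigma'$ be the projection. For every $\tilde\sigma\in\Delta(\mathcal A)$,
$$\langle Q,\tilde\sigma-\sigma'\rangle\le\langle\sigma'-\sigma,\tilde\sigma-\sigma'\rangle=O(\delta).$$
So both $\max_aQ$ and $\langle\sigma,Q\rangle$ are within $O(\delta)$ of $V$.

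These two expressions are the robust Bellman operators for the best response and for policy evaluation. They are $\gamma$-contractions whose fixed points are the respective robust values, including when policies and nature may use the history (Iyengar, 2005). Hence $\sigma$ is $O(\delta/(1-\gamma))$-perfect.

Take $\delta$ to be a small multiple of $(1-\gamma)\varepsilon$. Rounding a fixed point to a grid of mesh $\Theta(\delta/N)$ gives a $\delta$-approximate fixed point with $N^{O(|\mathcal S|)}$ bits. The map $\Phi$ uses the model only at empirical distributions.

(b) A polyhedral ball has a bounded number of vertices. Nature's objective is affine in each $p^j$, so the minimum is attained at vertices. Its value depends only on the tagged player's vertex and on how many other players have each combination of state, action and vertex. There are polynomially many such counts, and for each of them the law of $\mu'$ is computed by convolution. So $\Phi$ is computable in polynomial time.

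Finding a point $x$ with $\|\Phi(x)-x\|_\infty\le\delta$ is in PPAD for polynomial-time computable self-maps of a rational polytope with polynomially bounded Lipschitz constant (Etessami and Yannakakis, 2010). Searching the grid from (a) gives the time bound.

(c) Let $H=\lceil\log(8/\varepsilon)/(1-\gamma)\rceil$ and $V_H=0$. For $t=H-1,\dots,0$, form $Q$ from $V_{t+1}$. At each $\mu$, choose $\pi_t(\cdot|\cdot,\mu)$ such that
$$\max_aQ-\langle\pi_t,Q\rangle\le\frac\varepsilon{2H}$$
at all occupied states, and put $V_t=\langle\pi_t,Q\rangle$.

For each $\mu$ this is a problem in constant dimension. It has an exact solution by Brouwer's theorem, so a grid of polynomial size contains an approximate one. By backward induction, a deviation gains at most $\varepsilon/2$ during the first $H$ steps. The remaining steps contribute at most $4\gamma^H\le\varepsilon/2$. ∎

### D.2 Proof of Proposition 1

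A stationary mean-field equilibrium exists (Wang, 2026a, Theorem 1, with singleton uncertainty sets). By Lipschitz continuity, a grid independent of $N$ therefore contains a pair $(\mu,\sigma)$ with two properties. The distribution $\mu$ is invariant under $\sigma$ up to error $\delta$, and $\sigma$ is $\delta$-optimal from $\mu$ in the MDP with the population frozen at $\mu$.

Start from $\mu^{\otimes N}$, and let $e_t=\mathbb E\|\mu_t-\mu\|_1$. Whatever a single deviator does,
$$e_0\le\sqrt{|\mathcal S|/N},\qquad e_{t+1}\le(1+L)e_t+\delta+\sqrt{|\mathcal S|/N}+2/N.$$
At time $t$, the deviator's kernel and reward differ from the frozen ones by at most $Le_t$ in expectation. With $H$ as in the proof of Theorem 5(c), its gain is therefore at most
$$\delta+O\Big(L\sum_{t<H}e_t\Big)+O(\gamma^H).$$
Increase $H$ by a constant factor if necessary, and then take $\delta$ small and $N$ large. The gain is then at most $\varepsilon$. ∎
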